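# A Direct Proof of Strong Convergence of the Averaged Hybrid Steepest Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real uniformly smooth Banach space, let $T:E\to E$ be nonexpansive with $K:=\mathrm{Fix}(T)\ne\emptyset$, and let $G:E\to E$ be Lipschitzian and strongly accretive. Fix $\delta>0$, $\sigma\in(0,1)$, and a null sequence $\{\lambda_n\}\subset[0,1]$ with divergent sum. We give a short proof that the iterates $x_{n+1}=(1-\sigma)x_n+\sigma[Tx_n-\delta\lambda_{n+1}G(Tx_n)]$ converge in norm to the unique solution of the variational inequality $\mathrm{VI}(G,K)$. This contains the theorem of Chidume, Chidume, and Ali for $q$-uniformly smooth spaces. The limit is found by minimizing the upper limit of weighted means of the squared distances to the iterates. The proof uses neither Banach limits nor Reich's theorem on the implicit path, and it quotes only textbook facts. The companion theorem for a finite family of maps follows under its original additional hypotheses.

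## 1. Introduction

Let $E$ be a real smooth Banach space with dual $E^*$. For $q>1$, the duality mapping $j_q:E\to E^*$ is determined by

$$\langle x,j_q(x)\rangle=\|x\|^q,\qquad \|j_q(x)\|=\|x\|^{q-1}. \tag{1.1}$$

We write $j:=j_2$. Given $G:E\to E$ and a nonempty set $K\subset E$, the variational inequality $\mathrm{VI}(G,K)$ asks for $x^*\in K$ with

$$\langle Gx^*,j(y-x^*)\rangle\ge0\quad\forall y\in K. \tag{1.2}$$

For $\eta,\kappa>0$, the map $G$ is *$\eta$-strongly accretive*, respectively *$\kappa$-Lipschitzian*, if for all $x,y\in E$,

$$\langle Gx-Gy,j(x-y)\rangle\ge\eta\|x-y\|^2,\quad\text{respectively}\quad\|Gx-Gy\|\le\kappa\|x-y\|. \tag{1.3}$$

A $1$-Lipschitzian map is *nonexpansive*. Since $j_q(x)=\|x\|^{q-2}j(x)$ for $x\neq0$, neither (1.2) nor strong accretivity changes when it is formulated with $j_q$ and the exponent $q$.

When $E$ is a Hilbert space, $G$ satisfies (1.3), and $K=\mathrm{Fix}(T)$ for a nonexpansive $T$, Yamada [1] solved (1.2) by the hybrid steepest descent method $x_{n+1}=Tx_n-\delta\lambda_{n+1}G(Tx_n)$. His theorem and its refinement by Xu and Kim [2] require

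$$\text{C1: }\lim\lambda_n=0,\qquad \text{C2: }\sum\lambda_n=\infty, \tag{1.4}$$

together with a bound on $\delta$ and a condition on the variation of $\{\lambda_n\}$. Chidume, Chidume, and Ali [3, Theorem 3.4] removed the last condition by averaging:

$$x_{n+1}=(1-\sigma)x_n+\sigma\big[Tx_n-\delta\lambda_{n+1}G(Tx_n)\big],\quad n\ge0. \tag{1.5}$$

Their setting is a $q$-uniformly smooth space, $q\ge2$, with $\sigma\in(0,1)$ and $\delta$ below an explicit bound. Their proof draws on six quoted lemmas and minimizes $x\mapsto\mu_n\|x_n-x\|^2$ for a Banach limit $\mu$. One point is left unjustified there: the minimizer might depend on $\mu$, whereas [3, Lemma 2.2] needs one point that serves for all Banach limits.

The simplest complete route known to us is the one developed for Halpern's iteration by Shioji and Takahashi [4] and, under C1 and C2 alone, by Suzuki [5] and Chidume and Chidume [6]. After showing that $\{x_n\}$ is bounded and $x_n-Tx_n\to0$, it has three further stages.

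1. Construct an implicit path of approximate fixed points and prove that it converges to some $x^*$. This is Reich's theorem [7], whose proof combines a minimization, a fixed point theorem, and the identification of subsequential limits.
2. Compare $x_n$ with the path and pass to an iterated limit, obtaining $\limsup\langle -Gx^*,j(x_n-x^*)\rangle\le0$.
3. Deduce $x_n\to x^*$ from a recursive inequality.

For reductions of viscosity and steepest descent schemes to Halpern's scheme, see [8, 9]. For the path method applied to steepest descent in Banach spaces, see [10, 11].

The aim of this paper is to replace all three stages by one computation, Lemma 3.1. We average the functions $\|x_n-\cdot\|^2$ with weights generated by the step sizes themselves. With these weights, the term $\langle Gx^*,j(x_n-x^*)\rangle$ cancels and never has to be estimated. The argument gives convergence of the whole sequence, and the solvability of (1.2) comes out as a conclusion. It works in every uniformly smooth space and for every $\delta>0$, although the contribution we claim is the proof rather than this added generality.

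Several ideas are borrowed. Choosing a fixed point that minimizes an asymptotic distance is Reich's device [7], and Morales [12] implemented it with upper limits (see the account in [13]). Minimal points associated with finitely many iterates occur in Beauzamy and Enflo [14]. The recursion (3.2) has the form of Nesterov's estimate sequences [15]. We have not found the cancellation argument of Lemma 3.1 in the literature.

## 2. Preliminaries

A real Banach space $E$ is *uniformly smooth* if its modulus of smoothness

$$\rho_E(t):=\sup\Big\{\tfrac12\big(\|x+y\|+\|x-y\|\big)-1:\ \|x\|=1,\ \|y\|=t\Big\} \tag{2.1}$$

is $o(t)$ as $t\to0^+$. It is *$q$-uniformly smooth*, $q>1$, if the stronger bound $\rho_E(t)\le ct^q$ holds for some $c$.

From now on $E$ is uniformly smooth. We use two textbook properties of such spaces (see [16]): $E$ is reflexive, and $j$ is single-valued and norm-to-norm uniformly continuous on bounded sets.

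The inequality $2\langle u,j(v)\rangle\le\|u\|^2+\|v\|^2$, applied twice, gives

$$2\langle h,j(x)\rangle\le\|x+h\|^2-\|x\|^2\le2\langle h,j(x+h)\rangle.$$

Consequently, as $h\to0$,

$$\|x+h\|^2=\|x\|^2+2\langle h,j(x)\rangle+o(\|h\|),\quad\text{uniformly for $x$ in bounded sets.} \tag{2.2}$$

The three lemmas below are known, and the earlier proofs also rely on versions of them. We prove them so that no part of the work is left to a citation. The first is a standard fact about sequences (compare [17]).

**Lemma 2.1.** *Let $\{a_n\}\subset[0,1]$ with $\sum a_n=\infty$. If real sequences satisfy $s_{n+1}\le(1-a_n)s_n+a_nc_n$, then $\limsup s_n\le\limsup c_n$.*

*Proof.* If $c_n\le c$ for $n\ge N$, then $s_n-c\le(s_N-c)\prod_{k=N}^{n-1}(1-a_k)$ for $n>N$, and the product tends to $0$. □

The second is a form of Baillon's fixed point theorem [18]. Its proof uses a minimal invariant set, as in Kirk [19].

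**Lemma 2.2.** *Let $T:E\to E$ be nonexpansive. Let $\phi:E\to\mathbb R$ be continuous and convex, with $\phi\circ T\le\phi$ and $\phi(x)\to\infty$ as $\|x\|\to\infty$. Then $\phi$ attains its minimum over $E$ at a fixed point of $T$.*

*Proof.* By reflexivity, the minimizers of $\phi$ form a nonempty weakly compact convex set, which is $T$-invariant. By Zorn's lemma, it contains a minimal nonempty closed convex $T$-invariant set $C$.

Fix $u\in C$, and let $y_n\in C$ be the fixed point of the contraction $x\mapsto u/n+(1-1/n)Tx$. Then $y_n-Ty_n\to0$. After passing to a subsequence, $y_n\rightharpoonup y\in C$. The function $\psi(x):=\limsup\|y_n-x\|^2$ is continuous and convex, and $\psi\circ T\le\psi$. Its sublevel sets in $C$ are thus closed, convex, and invariant. By minimality, $\psi$ has a constant value $c$ on $C$.

For $x\in C$ and $t\in(0,1)$, put $h:=t(y-x)$. By (2.2), uniformly in $n$ and $x$,

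$$\|y_n-x+h\|^2+\|y_n-x-h\|^2\le2\|y_n-x\|^2+o(t).$$

The first term has lower limit at least $(1+t)^2\|y-x\|^2$, by weak lower semicontinuity of the norm. The second has upper limit $c$, because $x+h\in C$. Hence

$$(1+t)^2\|y-x\|^2\le c+o(t),\quad\text{uniformly for }x\in C.$$

Take $x=y_m$ and the upper limit in $m$. This gives $(1+t)^2c\le c+o(t)$, so $c=0$. Thus $y_n\to y$, and $Ty=y$. □

The third is a constant-coefficient form of Suzuki's lemma [20], which goes back to Ishikawa [21].

**Lemma 2.3.** *Let $\sigma\in(0,1)$, and let $\{x_n\},\{z_n\}\subset E$ be bounded sequences such that*

$$x_{n+1}-x_n=\sigma(z_n-x_n)+o(1),\qquad\|z_{n+1}-z_n\|\le\|x_{n+1}-x_n\|+o(1).$$

*Then $z_n-x_n\to0$.*

*Proof.* Put $v_n:=z_n-x_n$ and $L:=\limsup\|v_n\|$. Since $v_{n+1}-(1-\sigma)v_n=z_{n+1}-z_n+o(1)$, we have

$$\limsup\|v_{n+1}-(1-\sigma)v_n\|\le\sigma L. \tag{2.3}$$

Choose $n_i\to\infty$ and $f_i\in E^*$ with $\|f_i\|\le1$ and $f_i(v_{n_i})\to L$. If $f_i(v_{n_i-k})\to L$ for some $k\ge0$, then (2.3) gives

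$$L\le(1-\sigma)\liminf_i f_i(v_{n_i-k-1})+\sigma L,$$

and therefore $f_i(v_{n_i-k-1})\to L$. By induction, $f_i(v_{n_i-k})\to L$ for every $k$. Summing over $k=1,\dots,m$ yields $f_i(x_{n_i}-x_{n_i-m})\to m\sigma L$. Since $\{x_n\}$ is bounded and $m$ is arbitrary, $L=0$. □

## 3. Main results

We begin with the lemma that replaces the implicit path.

**Lemma 3.1.** *Let $E$ be a real uniformly smooth Banach space, $T:E\to E$ nonexpansive, and $G:E\to E$ continuous and $1$-strongly accretive. Let $\{a_n\}\subset[0,1]$ with $\sum a_n=\infty$. Suppose that $\{x_n\}$ is bounded, that $x_n-Tx_n\to0$, and that for each $y\in\mathrm{Fix}(T)$ there is a sequence $\varepsilon_n\to0$ with*

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-2a_n\langle Gx_n,j(x_n-y)\rangle+a_n\varepsilon_n. \tag{3.1}$$

*Then $\mathrm{VI}(G,\mathrm{Fix}(T))$ has exactly one solution, and $\{x_n\}$ converges to it in norm.*

*Proof.* For $x\in E$, define

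$$\phi_0(x):=\|x_0-x\|^2,\qquad\phi_{n+1}(x):=(1-a_n)\phi_n(x)+a_n\|x_n-x\|^2, \tag{3.2}$$

and let $\phi(x):=\limsup\phi_n(x)$. Each $\phi_n$ is a convex combination of the functions $\|x_k-\cdot\|^2$, and $\{x_k\}$ is bounded. So $\phi$ is finite, convex, and Lipschitzian on bounded sets, and $\phi(x)\to\infty$ as $\|x\|\to\infty$.

Since $\|x_n-Tx\|^2\le\|x_n-x\|^2+o(1)$, Lemma 2.1 applied to $\phi_n(Tx)-\phi_n(x)$ shows that $\phi(Tx)\le\phi(x)$. By Lemma 2.2, some $x^*\in\mathrm{Fix}(T)$ minimizes $\phi$ over $E$.

Write $d_n:=\|x_n-x^*\|^2$ and $g_n:=\langle Gx^*,j(x_n-x^*)\rangle$. Strong accretivity gives $\langle Gx_n,j(x_n-x^*)\rangle\ge d_n+g_n$. Hence (3.1) with $y=x^*$ implies

$$d_{n+1}-(1-a_n)d_n\le a_n(-d_n-2g_n+\varepsilon_n). \tag{3.3}$$

Let $\varepsilon>0$. By (2.2), there is $t\in(0,1)$ such that the point $u:=x^*-tGx^*$ satisfies $\|x_n-u\|^2\le d_n+2tg_n+t\varepsilon$ for all $n$. Equivalently,

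$$\|x_n-u\|^2-(1-t)d_n\le t(d_n+2g_n+\varepsilon). \tag{3.4}$$

The quantity $d_n+2g_n$ occurs with opposite signs in (3.3) and (3.4). To cancel it, set

$$s_n:=\phi_n(u)-(1-t)\phi_n(x^*)+td_n.$$

By (3.2)–(3.4),

$$\begin{aligned}
s_{n+1}-(1-a_n)s_n&=a_n\big[\|x_n-u\|^2-(1-t)d_n\big]+t\big[d_{n+1}-(1-a_n)d_n\big]\\
&\le a_nt(\varepsilon+\varepsilon_n).
\end{aligned} \tag{3.5}$$

Lemma 2.1 gives $\limsup s_n\le t\varepsilon$, and so

$$\limsup_{n\to\infty}\big(\phi_n(u)+td_n\big)\le(1-t)\phi(x^*)+t\varepsilon. \tag{3.6}$$

Both summands on the left are nonnegative. Dropping the second, we get

$$\phi(x^*)\le\phi(u)\le(1-t)\phi(x^*)+t\varepsilon,$$

that is, $\phi(x^*)\le\varepsilon$. As $\varepsilon$ was arbitrary, $\phi(x^*)=0$. Dropping the first summand in (3.6) now gives $\limsup d_n\le\varepsilon$ for every $\varepsilon>0$. Thus $x_n\to x^*$.

Let $y\in\mathrm{Fix}(T)$ and $c:=\langle Gx^*,j(x^*-y)\rangle$. If $c>0$, then (3.1) and the continuity of $G$ and $j$ give $\|x_{n+1}-y\|^2\le\|x_n-y\|^2-ca_n$ for large $n$. This contradicts $\sum a_n=\infty$. Hence $c\le0$, and $x^*$ solves the variational inequality. If $y^*$ is also a solution, then

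$$\|x^*-y^*\|^2\le\langle Gx^*-Gy^*,j(x^*-y^*)\rangle\le0,$$

so $y^*=x^*$. □

The main theorem follows by checking the hypotheses of this lemma.

**Theorem 3.2.** *Let $E$ be a real uniformly smooth Banach space. Suppose that $T:E\to E$ is nonexpansive with $K:=\mathrm{Fix}(T)\ne\emptyset$, and that $G:E\to E$ is $\eta$-strongly accretive and $\kappa$-Lipschitzian. Let $\delta>0$ and $\sigma\in(0,1)$, and let $\{\lambda_n\}\subset[0,1]$ satisfy* C1 *and* C2. *Then $\mathrm{VI}(G,K)$ has exactly one solution, and for every $x_0\in E$ the sequence* (1.5) *converges to it in norm.*

*Proof.* Replacing $(G,\delta,\kappa)$ by $(G/\eta,\delta\eta,\kappa/\eta)$, we may assume $\eta=1$. Put $t_n:=\delta\lambda_{n+1}$, $a_n:=\sigma t_n$, and $z_n:=Tx_n$, so that

$$x_{n+1}=(1-\sigma)x_n+\sigma(z_n-t_nGz_n). \tag{3.7}$$

Until the last line of the proof, we use only (3.7) and the following properties of $z_n$:

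$$\|z_n-y\|\le\|x_n-y\|\quad(y\in K),\qquad\|z_{n+1}-z_n\|\le\|x_{n+1}-x_n\|+o(1). \tag{3.8}$$

For $x\ne y$ in $E$, the vectors $e:=(x-y)/\|x-y\|$ and $w:=(Gx-Gy)/\|x-y\|$ satisfy $\|e\|=1$, $\|w\|\le\kappa$, and $\langle w,j(e)\rangle\ge1$. By (2.2), $\|e-tw\|^2\le1-2t+o(t)$ as $t\to0^+$, uniformly in $x$ and $y$. Hence there is $\tau\in(0,1)$ such that

$$\|(x-tGx)-(y-tGy)\|\le(1-t/2)\|x-y\|\quad(x,y\in E,\ 0\le t\le\tau). \tag{3.9}$$

Discarding finitely many terms, assume $t_n\le\tau$ for all $n$. For $y\in K$, (3.7)–(3.9) give

$$\|x_{n+1}-y\|\le(1-a_n/2)\|x_n-y\|+a_n\|Gy\|\le\max\{\|x_n-y\|,\,2\|Gy\|\}.$$

So $\{x_n\}$, $\{z_n\}$, and $\{Gz_n\}$ are bounded. Therefore $x_{n+1}-x_n=\sigma(z_n-x_n)+o(1)$, and Lemma 2.3 yields

$$z_n-x_n\to0. \tag{3.10}$$

For $y\in K$, convexity of $\|\cdot\|^2$, (2.2), and (3.8) give

$$\begin{aligned}
\|x_{n+1}-y\|^2&\le(1-\sigma)\|x_n-y\|^2+\sigma\|z_n-y-t_nGz_n\|^2\\
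&\le\|x_n-y\|^2-2a_n\langle Gz_n,j(z_n-y)\rangle+a_n\,o(1).
\end{aligned}$$

By (3.10) and the uniform continuity of $G$ and $j$ on bounded sets, replacing $z_n$ by $x_n$ changes the pairing by $o(1)$. Thus (3.1) holds.

Since $z_n=Tx_n$, (3.10) says that $x_n-Tx_n\to0$, and Lemma 3.1 applies. □

**Corollary 3.3.** *Theorem 3.2 holds in every real $q$-uniformly smooth Banach space, $q>1$, with strong accretivity and $\mathrm{VI}(G,K)$ formulated through $j_q$. In particular, it holds in real Hilbert spaces and in $L_p$, $1<p<\infty$.*

*Proof.* These spaces are uniformly smooth, and the formulations through $j_q$ and $j$ are equivalent. □

Corollary 3.3 contains [3, Theorem 3.4 and Corollaries 3.5 and 3.6]. We turn to finite families. Write $[n]$ for the element of $\{1,\dots,r\}$ congruent to $n$ modulo $r$.

**Theorem 3.4.** *Let $E$, $G$, $\delta$, $\sigma$, and $\{\lambda_n\}$ be as in Theorem 3.2. Let $T_1,\dots,T_r:E\to E$ be nonexpansive maps with*

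$$K:=\bigcap_{i=1}^r\mathrm{Fix}(T_i)=\mathrm{Fix}(T_r\cdots T_1)\ne\emptyset.$$

*Starting from $x_0\in E$, let*

$$x_{n+1}=(1-\sigma)x_n+\sigma\big[T_{[n+1]}x_n-\delta\lambda_{n+1}G(T_{[n+1]}x_n)\big],\quad n\ge0, \tag{3.11}$$

*and assume that $\|T_{[n+1]}x_n-T_{[n]}x_n\|\to0$. Then $\mathrm{VI}(G,K)$ has exactly one solution, and $\{x_n\}$ converges to it in norm.*

*Proof.* Normalize $\eta=1$ as before, and put $z_n:=T_{[n+1]}x_n$. Then (3.7) and the first part of (3.8) hold. So does the second part, because

$$\|z_{n+1}-z_n\|\le\|T_{[n+2]}x_{n+1}-T_{[n+1]}x_{n+1}\|+\|x_{n+1}-x_n\|.$$

The proof of Theorem 3.2 therefore shows that $\{x_n\}$ is bounded, that $z_n-x_n\to0$, and that (3.1) holds for $y\in K$. In particular, $x_{n+1}-x_n\to0$.

Fix $i$. For each $n$, choose $m\in\{n,\dots,n+r-1\}$ with $[m+1]=i$. Then

$$\|x_n-T_ix_n\|\le2\|x_n-x_m\|+\|x_m-z_m\|\to0.$$

For $T:=T_r\cdots T_1$, nonexpansiveness gives $\|x_n-Tx_n\|\le\sum_{i=1}^r\|x_n-T_ix_n\|\to0$. Since $\mathrm{Fix}(T)=K$, Lemma 3.1 applies. □

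*Remark 3.5.* Theorem 3.4 contains [3, Theorem 3.7 and Corollaries 3.8 and 3.9], and it needs only one of the fixed point identities assumed in [3, (3.31)]. Writing $\lambda_n$ instead of $\lambda_{n+1}$ in (3.11) makes no difference, since C1 and C2 are invariant under shifts.

*Remark 3.6.* The two classical ingredients retained above supply nothing beyond what Theorem 3.2 itself implies. Lemma 2.3 is used to obtain $x_n-Tx_n\to0$, which follows from convergence to a fixed point. As for Lemma 2.2, take $Gx=x-u$, $\delta=1$, and $x_0=u$. The iterates (1.5) then stay in any closed convex $T$-invariant set containing $u$. So, when $\mathrm{Fix}(T)\ne\emptyset$, the theorem implies that every nonempty set of this kind contains a fixed point, including the set of minimizers in Lemma 2.2.
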